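\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Asgn}{\bar{\mathcal{A}}_{\mathrm{sgn}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exponential Utility Maximization with Jump Signals:\\
a Short Proof of Existence and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
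\maketitle

\begin{abstract}
We consider exponential utility maximization with jump signals, for a bounded claim and positions in a compact interval. The asset is driven by a Brownian motion and an independent Poisson measure, possibly of infinite activity, and its relative jumps are bounded and integrable against the L\'evy measure. Abbas Turki, Dro and Kharroubi associated a quadratic BSDE with jumps with this problem, and showed that the solutions of a sequence of truncated equations converge to a solution of it. We give a short proof of their theorem, in which the only result quoted from BSDE theory is well-posedness for Lipschitz drivers. Using an idea of Lim and Quenez, we first turn the equation into a Lipschitz one. This gives a unique bounded solution and an optimal strategy. We then obtain the convergence by applying It\^o's formula to a relative entropy, which replaces the comparison and monotone stability arguments.
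\end{abstract}

\tableofcontents

\section{Introduction}

Backward stochastic differential equations (BSDEs) are a standard tool for portfolio problems of Merton's type \cite{Merton} under trading constraints. For exponential utility in a Brownian market, Hu \textit{et al.} \cite{HIM} express the value and an optimal strategy through a BSDE of quadratic growth, which is solvable by the theory of Kobylanski \cite{Kob}. With Poisson jumps, the driver also has an exponential term. Such equations are studied by Becherer \cite{Bech}, by Morlais \cite{Mor,Mor2} and, for general classes of drivers, by Becherer \textit{et al.} \cite{BBK} and Fujii and Takahashi \cite{FT}. The usual method is to truncate the driver, order the approximate solutions by a comparison theorem, and pass to the limit by monotone stability.

Bank and K\"orber \cite{BK} introduced a model in which the investor receives a signal on an impending jump and may react to it. Abbas Turki, Dro and Kharroubi \cite{ADK} treat exponential utility in this model, for a bounded claim, positions in a compact interval, and relative jumps that are bounded and integrable against the L\'evy measure. Their main result \cite[Theorem 5.2]{ADK} states that the solutions $(Y^m,Z^m,U^m)$ of certain truncated BSDEs converge to a solution $(Y,Z,U)$, with $Y$ bounded, of the BSDE of the problem. This solution then yields the value and an optimal strategy \cite[Theorem 5.1]{ADK}. Their proof follows the method above and ends with the stability lemma of \cite{Mor}. Dro \cite{Dro} treats several assets with finite jump activity, again by approximation, and also obtains uniqueness in that case.

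\vspace{2mm}

We give here a shorter proof of both theorems of \cite{ADK}, under the same assumptions and for the same truncations. The optimality statement requires the correction of one constant, see Remark \ref{rem:theta}. We also obtain uniqueness of the bounded solution. The proof has two parts.

We first solve the limit equation, with no approximation. The process $e^{\lambda Y}$, where $\lambda$ is the risk aversion, should satisfy a BSDE whose driver is an integral of minima of linear forms. This driver is globally Lipschitz, and Jensen's inequality keeps the solution away from zero, so that we may take its logarithm. The reduction to a Lipschitz equation is due to Lim and Quenez \cite[Proposition 3.1 and Remark 3.2]{LQ}, which is the closest earlier work. They use it for predictable strategies in a model with default, building on the verification principle of El Karoui \textit{et al.} \cite{EPQ}. We observe that neither the signal nor the infinite activity is an obstacle to it.

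We then compare the truncated solutions with the exact one through the single quantity
\[
D=\frac{e^{\lambda Y^m}-e^{\lambda Y}}{\lambda}-e^{\lambda Y}(Y^m-Y)\;\geq\;0 .
\]
The drift of $D$ contains a positive term, quadratic in $(Z^m-Z,U^m-U)$, which absorbs the quadratic part of the truncation error. What remains of the error is dominated by an integrable process independent of $m$, and Gronwall's lemma concludes. This step is modelled on the relative entropy method of Dafermos \cite{Daf} and DiPerna \cite{DiP} for conservation laws. The function $e^x-1-x$ already serves as a test function in \cite{Kob}; here it is weighted by $e^{\lambda Y}$.

As a result, we need no monotonicity in $m$, no comparison theorem for nonlinear drivers, no weak compactness and no BMO estimate. No result of \cite{ADK} is used in the proofs.

\vspace{2mm}

Sections \ref{sec2} and \ref{sec3} recall the market and the strategies. Section \ref{sec4} states the optimization problem and the standard tools. Section \ref{sec5} contains the proofs: existence, uniqueness and optimality are in Theorem \ref{thm:exist}, and convergence is in Theorem \ref{thm:conv}.

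\section{Market model}\label{sec2}

\subsection{Probabilistic setting}

Fix $T>0$. Let $W$ be a real Brownian motion and $N$ an independent Poisson measure on $\R_+\times\R$ with compensator $dt\,\nu(de)$, where $\nu(\{0\})=0$ and $\int(1\wedge e^2)\,\nu(de)<\infty$. We write $\tilde N$ for the compensated measure, $(\Fc_t)$ for the completed filtration of $(W,N)$, $\Pc$ for the predictable $\sigma$-algebra and $\|\cdot\|$ for the norm of $L^2(\nu)$.

The spaces $S^2$ and $S^\infty$ consist of the adapted c\`adl\`ag processes $Y$ with $\sup_{t\le T}|Y_t|$ in $L^2(\P)$ and $L^\infty(\P)$ respectively. The spaces $L^2(W)$ and $L^2(\tilde N)$ consist of the $\Pc$-measurable $Z$ and the $\Pc\otimes\Bc(\R)$-measurable $U$ with $\E\int_0^TZ_t^2dt<\infty$ and $\E\int_0^T\|U_t\|^2dt<\infty$. We set
\[
\Hc^2=S^2\times L^2(W)\times L^2(\tilde N),\qquad
\Hc^\infty=S^\infty\times L^2(W)\times L^2(\tilde N).
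\]

\subsection{The assets and the signal}

The interest rate is zero. The stock $S$ and the signal process $G$ are given by
\[
dS_t=S_{t-}\Big(\kappa\,dt+\sigma\,dW_t+\int\eta(e)\tilde N(dt,de)\Big),\qquad
G_t=\int_0^t\!\!\int\gamma(e)\tilde N(ds,de),
\]
with $S_0>0$, $\kappa\in\R$ and $\sigma>0$. As in \cite{ADK}, we assume throughout that the Borel maps $\eta$ and $\gamma$ are bounded in absolute value by a multiple of $1\wedge|e|$, that $\gamma(\R)$ is Borel, that $\nu(\eta<-1)=0$ and that $\int|\eta|\,d\nu<\infty$. The estimates only use
\begin{equation}\label{eta}
\eta\ \text{ is bounded and belongs to } L^1(\nu),\ \text{ hence to } L^2(\nu).
\end{equation}

Let $\mu$ be the restriction of $\nu\circ\gamma^{-1}$ to $\gamma(\R)\setminus\{0\}$. Disintegrate $\nu$ on $\{\gamma\ne0\}$ as $\int K(g,\cdot)\mu(dg)$, where $K(g,\cdot)$ is a probability measure carried by $\{\gamma=g\}$. To treat the absence of a signal in the same way, we put
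\[
K(0,de)=\one_{\gamma(e)=0}\,\nu(de),\qquad \bar\mu=\delta_0+\mu .
\]
Then, whenever the left-hand side makes sense,
\begin{equation}\label{disint}
\int\phi(\gamma(e),e)\,\nu(de)=\iint\phi(g,e)\,K(g,de)\,\bar\mu(dg).
\end{equation}

\section{Signal strategies and their wealth}\label{sec3}

Fix $\underline\pi,\overline\pi>0$, and let $I=[-\underline\pi,\overline\pi]$ and $\Pi=\underline\pi\vee\overline\pi$. The set $\Asgn$ of strategies consists of the processes $\pi_t=p_t(\Delta G_t)$, where $p$ is $\Pc\otimes\Bc(\R)$-measurable with values in $I$. It is equivalent to require only $\pi_t\in I$, since $p$ can then be projected onto $I$. With $b=\kappa-\int\eta\,d\nu$, the wealth is
\begin{equation}\label{wealth}
X^{x,\pi}_t=x+\int_0^tp_s(0)\,(b\,ds+\sigma\,dW_s)+\int_0^t\!\!\int p_s(\gamma(e))\,\eta(e)\,N(ds,de).
\end{equation}
By \eqref{eta}, the last term is an absolutely convergent sum. This is the wealth defined in \cite{ADK} by means of the extended integral of \cite{BK}. Indeed, the three terms that make up this integral in \cite[(3.9)]{ADK} add up to
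\[
\int_0^t\!\!\int_{\gamma\neq0}p_s(\gamma(e))\eta(e)N(ds,de)-\int_0^tp_s(0)\,ds\int_{\gamma\ne0}\eta\,d\nu .
\]

\section{Exponential utility maximization}\label{sec4}

\subsection{The problem}

We fix $\lambda>0$ and a bounded $\Fc_T$-measurable claim $F$. The value function is
\[
V_{\mathrm{sgn}}(x)=\sup_{\pi\in\Asgn}\E\big[-\exp\big(-\lambda(X_T^{x,\pi}-F)\big)\big],\qquad x\in\R.
\]

\subsection{Lipschitz BSDEs and a martingale criterion}

We say that $(Y,Z,U)\in\Hc^2$ is \emph{driven by} a progressive process $a$, with $\int_0^T|a_t|dt<\infty$ a.s., if
\[
dY_t=-a_t\,dt+Z_t\,dW_t+\int U_t(e)\,\tilde N(dt,de).
\]
It solves the BSDE $(\xi,\psi)$ if $Y_T=\xi$ and it is driven by $\psi(Y_t,Z_t,U_t)$. We quote one theorem.

\begin{Theorem}[Tang and Li \cite{TL}; Barles \textit{et al.} {\cite[Theorem 2.1]{BBP}}]\label{thm:TL}
If $\xi\in L^2(\Fc_T)$ and $\psi:\R\times\R\times L^2(\nu)\to\R$ is Lipschitz, then the BSDE $(\xi,\psi)$ has a unique solution in $\Hc^2$.
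\end{Theorem}

Let $(Y,Z,U)$ be driven by some process. Then
\begin{equation}\label{jumps}
Y\text{ takes its values in }[c_1,c_2]\quad\Longrightarrow\quad Y_{t-}+U_t(e)\in[c_1,c_2]\quad dt\otimes\P\otimes\nu\text{-a.e.}
\end{equation}
Indeed, $Y_t=Y_{t-}+U_t(e)$ at each atom $(t,e)$ of $N$. The predictable set on which the conclusion fails thus carries no atom, so it is null for the compensator. We take $U=0$ on this set.

The next lemma is the usual adjoint computation for linear BSDEs, see e.g.\ \cite{QS}.

\begin{Lemma}\label{lem:lin}
Let $\alpha,\beta$ be bounded predictable processes, and let $k>-1$ be $\Pc\otimes\Bc(\R)$-measurable with $\|k_t\|$ bounded. The solution of
\[
d\Gamma_t=\Gamma_{t-}\Big(\alpha_t\,dt+\beta_t\,dW_t+\int k_t(e)\tilde N(dt,de)\Big),\qquad\Gamma_0=1,
\]
is positive, belongs to $S^2$, and is a martingale if $\alpha=0$. Let $(Y,Z,U)\in\Hc^2$ be driven by $a$, and set
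\[
\Lambda_t=\alpha_tY_t+\beta_tZ_t+\int k_tU_t\,d\nu-a_t .
\]
Then $\Gamma Y$ is a submartingale if $\Lambda\ge0$ a.e., and a supermartingale if $\Lambda\le0$ a.e.
\end{Lemma}

\begin{proof}
The Dol\'eans-Dade exponential $\Gamma$ is positive because $k>-1$. It lies in $S^2$ because its equation is linear with bounded coefficients. If $\alpha=0$, it is a local martingale in $S^2$, hence a martingale. By the product rule, $\Gamma Y-\int_0^\cdot\Gamma_t\Lambda_t\,dt$ is a local martingale. Since $\sup_t|\Gamma_tY_t|$ is integrable, we can remove the localization by dominated convergence.
\end{proof}

\section{Optimality and BSDEs with jumps}\label{sec5}

\subsection{The BSDE and its exponential transform}

Let $h(x)=(e^{\lambda x}-1-\lambda x)/\lambda\ge0$ and $\theta=b/\sigma$. For $z\in\R$ and $u\in L^2(\nu)\cap L^\infty(\nu)$, the driver of \cite[(5.5)]{ADK} is
\begin{equation}\label{deff}
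f(z,u)=\int\min_{p\in I}\Phi(g,p,z,u)\,\bar\mu(dg)-\theta z-\frac{\theta^2}{2\lambda},
\end{equation}
where
\[
\Phi(g,p,z,u)=\frac\lambda2\Big(\sigma p-z-\frac\theta\lambda\Big)^2\one_{g=0}
+\int\big[h\big(u(e)-p\eta(e)\big)-p\eta(e)\big]K(g,de).
\]
The functions called $f^1$ and $f^2$ in \cite{ADK} are $\Phi$ for $g=0$ and for $g\neq0$. We look for a solution of the BSDE $(F,f)$ in $\Hc^\infty$. For a solution in this space, $U$ is bounded by \eqref{jumps}.

\begin{Remark}\label{rem:theta}
In \cite[(5.4)]{ADK}, the constant $\theta$ is called $C_{\kappa,\eta}$ and is printed as $b/(\lambda\sigma)$. The optimality statement needs the value $b/\sigma$: for $\eta=0$, $F=0$ and $I$ large, it is this value that gives Merton's position $\kappa/(\lambda\sigma^2)$. Existence, uniqueness and convergence are not affected. The drift $\kappa$ is arbitrary and enters the drivers only through $\theta$, so these statements hold for every real $\theta$, including the printed one.
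\end{Remark}

Set $w(p,e)=e^{-\lambda p\eta(e)}-1$. For $(y,q,r)\in\R\times\R\times L^2(\nu)$, we define
\begin{align*}
\ell(g,p,y,q,r)&=\Big[\Big(\frac{\lambda^2\sigma^2p^2}{2}-\lambda bp\Big)y-\lambda\sigma pq\Big]\one_{g=0}
+\int w(p,e)\big(y+r(e)\big)K(g,de),\\
H(y,q,r)&=\int\min_{p\in I}\ell(g,p,y,q,r)\,\bar\mu(dg).
\end{align*}

\begin{Remark}[Measurability]\label{rem:meas}
We use representatives of the elements $u$ of $L^2(\nu)$ that are jointly Borel in $(u,e)$. To obtain them, fix a dense sequence $(u_n)$, let $n_j$ be the first index with $\|u-u_{n_j}\|\le2^{-j}$, and take $\lim_ju_{n_j}(e)$ where this limit exists in $\R$, and $0$ elsewhere.

In $\Phi$ and $\ell$, and in $\Phi_m$ below, the integrand is dominated uniformly in $p\in I$ by a $\nu$-integrable function. By \eqref{disint}, this function is $K(g,\cdot)$-integrable for $\bar\mu$-a.e.\ $g$. For the other $g$, we give $\Phi$, $\ell$ or $\Phi_m$ the value $0$. These maps are then Borel, and continuous in $p$. For such a map, the smallest minimizer $\hat p$ over $I$ is Borel in the other variables. Indeed, for $s\in I$, we have $\hat p\le s$ if and only if the minima over $[-\underline\pi,s]$ and over $I$ agree, and both are countable infima.
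\end{Remark}

\begin{Lemma}\label{lem:H}
(i) The map $H$ is Lipschitz on $\R\times\R\times L^2(\nu)$, nonpositive and positively homogeneous.

\noindent(ii) We have $f=J+A$, where
\[
J(z,u)=\frac\lambda2z^2+\int h(u)\,d\nu,\qquad A(z,u)=\frac1\lambda H\big(1,\lambda z,e^{\lambda u}-1\big).
\]
Moreover, $\Phi(g,\cdot,z,u)$ and $\ell(g,\cdot,1,\lambda z,e^{\lambda u}-1)$ have the same minimizers for $\bar\mu$-a.e.\ $g$.
\end{Lemma}

\begin{proof}
(i) The function $\ell$ is linear in $(y,q,r)$ and vanishes at $p=0$. Hence $H$ is positively homogeneous and nonpositive. We have $|w(p,e)|\le C|\eta(e)|$ for $p\in I$. A difference of minima is bounded by the largest difference, so \eqref{disint} gives
\[
|H(y,q,r)-H(y',q',r')|\le C\Big(|y-y'|+|q-q'|+\int|\eta|\big(|y-y'|+|r-r'|\big)d\nu\Big).
\]
We conclude by \eqref{eta} and the Cauchy--Schwarz inequality.

(ii) Since $\theta\sigma=b$, we have
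\begin{align*}
\frac\lambda2\Big(\sigma p-z-\frac\theta\lambda\Big)^2-\theta z-\frac{\theta^2}{2\lambda}
&=\frac\lambda2z^2+\Big(\frac{\lambda\sigma^2p^2}{2}-bp-\lambda\sigma pz\Big),\\
h(u-p\eta)-p\eta&=h(u)+\frac1\lambda\,w(p,\cdot)\,e^{\lambda u}.
\end{align*}
On each right-hand side, the first term does not depend on $p$. The second terms are those that form $\lambda^{-1}\ell(g,p,1,\lambda z,e^{\lambda u}-1)$. It remains to minimize in $p$ and to integrate in $g$.
\end{proof}

We now change variables by
\begin{equation}\label{change}
P=e^{\lambda Y},\qquad Q=\lambda P_-Z,\qquad R=P_-\big(e^{\lambda U}-1\big).
\end{equation}

\begin{Lemma}\label{lem:change}
(i) If $(Y,Z,U)\in\Hc^\infty$ is driven by $a$, then $(P,Q,R)$ belongs to $\Hc^\infty$ and is driven by $\lambda P\,(a-J(Z,U))$.

\noindent(ii) The map \eqref{change} is a bijection from the solutions of the BSDE $(F,f)$ in $\Hc^\infty$ onto the solutions of the BSDE $(e^{\lambda F},H)$ in $\Hc^\infty$ for which $P$ is bounded below by a positive constant.
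\end{Lemma}

\begin{proof}
(i) By \eqref{jumps}, $U$ is bounded. Hence $|Q|\le C|Z|$ and $|R|\le C|U|$, and the dynamics of $P$ is given by It\^o's formula.

(ii) By Lemma \ref{lem:H}, we have $\lambda P_-(f-J)(Z,U)=H(P_-,Q,R)$. So, by (i), solutions are mapped to solutions. Conversely, let $(P,Q,R)$ be a solution with $0<c_1\le P\le c_2$. By \eqref{jumps}, we have $c_1\le P_-+R\le c_2$. Thus \eqref{change} determines a unique triple $(Y,Z,U)$, and $|Z|\le C|Q|$, $|U|\le C|R|$. It\^o's formula for $\lambda^{-1}\log P$ shows that this triple is driven by $J(Z,U)+H(P_-,Q,R)/(\lambda P_-)=f(Z,U)$.
\end{proof}

\subsection{Existence, uniqueness and optimal strategy}

\begin{Theorem}\label{thm:exist}
Under the assumptions of Section \ref{sec2} and for bounded $F$, the BSDE $(F,f)$ has a unique solution $(Y,Z,U)$ in $\Hc^\infty$, and $U$ is bounded. The smallest minimizer $p^*(g,z,u)$ of $\Phi(g,\cdot,z,u)$ over $I$ is a Borel map. The strategy $\pi^*_t=p^*(\Delta G_t,Z_t,U_t)$ is optimal in $\Asgn$, and
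\[
V_{\mathrm{sgn}}(x)=-e^{-\lambda(x-Y_0)},\qquad x\in\R .
\]
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:H} and Theorem \ref{thm:TL}, the BSDE $(e^{\lambda F},H)$ has a unique solution $(P,Q,R)\in\Hc^2$.

\smallskip
\emph{Step 1. Martingale optimality.} For $\pi=p(\Delta G)\in\Asgn$, set $\Gamma^\pi=\exp(-\lambda X^{0,\pi})$. By \eqref{wealth} and It\^o's formula, $\Gamma^\pi$ is the process of Lemma \ref{lem:lin} with
\[
k_t(e)=w\big(p_t(\gamma(e)),e\big),\qquad\beta_t=-\lambda\sigma p_t(0),\qquad
\alpha_t=\frac{\lambda^2\sigma^2p_t(0)^2}{2}-\lambda bp_t(0)+\int k_t\,d\nu .
\]
The assumptions of that lemma hold by \eqref{eta}. For the triple $(P,Q,R)$, formula \eqref{disint} gives
\[
\Lambda_t=\int\ell\big(g,p_t(g),P_t,Q_t,R_t\big)\,\bar\mu(dg)-H(P_t,Q_t,R_t)\;\ge\;0 .
\]
Hence $\Gamma^\pi P$ is a submartingale. It is a martingale if $p_t(g)$ minimizes $\ell(g,\cdot,P_{t-},Q_t,R_t)$ for $dt\otimes\P\otimes\bar\mu$-a.e.\ $(t,\omega,g)$. By Remark \ref{rem:meas}, the smallest minimizer defines a strategy $\hat\pi\in\Asgn$ with this property.

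\smallskip
\emph{Step 2. Bounds on $P$.} Taking $\pi=0$, we get $P_t\le\E[e^{\lambda F}|\Fc_t]\le e^{\lambda\|F\|_\infty}$. Taking $\pi=\hat\pi$, we get from Jensen's inequality and \eqref{wealth}
\[
P_t=\E\Big[e^{\lambda(F-X_T^{0,\hat\pi}+X_t^{0,\hat\pi})}\,\Big|\,\Fc_t\Big]
\ge\exp\Big(-\lambda\|F\|_\infty-\lambda T\,\Pi\Big(|b|+\int|\eta|\,d\nu\Big)\Big).
\]
By right-continuity, both bounds hold a.s.\ for all $t$. Lemma \ref{lem:change} (ii) now gives existence and uniqueness of $(Y,Z,U)$, with $P=e^{\lambda Y}$.

\smallskip
\emph{Step 3. Optimality.} The map $p^*$ is Borel by Remark \ref{rem:meas}, so $\pi^*\in\Asgn$. By Lemma \ref{lem:H} (ii) and the linearity of $\ell$, the point $p^*(g,Z_t,U_t)$ minimizes $\ell(g,\cdot,P_{t-},Q_t,R_t)$ a.e. Step 1 then yields $\E[\Gamma^\pi_Te^{\lambda F}]\ge e^{\lambda Y_0}$ for all $\pi\in\Asgn$, with equality for $\pi^*$. We multiply by $-e^{-\lambda x}$ to conclude.
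\end{proof}

\subsection{Convergence of the truncated equations}

We recall the truncations of \cite[Section 5.2]{ADK}. For $m\ge1$, let
\[
\rho_m(x)=1\wedge(m+1-|x|)^+,\qquad\varphi_m(x)=x\wedge m+\arctan\big((x-m)^+\big).
\]
The driver $f_m$ is defined on $\R\times L^2(\nu)$ by \eqref{deff}, with $\Phi$ replaced by
\begin{align*}
\Phi_m(g,p,z,u)={}&\frac\lambda2\Big(\sigma p-z-\frac\theta\lambda\Big)^2\rho_m(z)\,\one_{g=0}\\
&+\int\Big[h\big(\varphi_m(u(e)-p\eta(e))\big)\,\rho_m\big(u(e)\one_{g\ne0}\big)\,\one_{|e|>1/m}-p\eta(e)\Big]K(g,de).
\end{align*}

\begin{Lemma}\label{lem:bound}
The BSDE $(F,f_m)$ has a unique solution $(Y^m,Z^m,U^m)\in\Hc^2$, and
\[
-\|F\|_\infty-c_0T\le Y^m\le\|F\|_\infty,\qquad\text{where }\ c_0=\frac{\theta^2}{2\lambda}+\Pi\int|\eta|\,d\nu .
\]
\end{Lemma}

\begin{proof}
The functions $h\circ\varphi_m$ and $\rho_m$ are Lipschitz, $\rho_m$ has compact support, and $p\eta$ is bounded. So the first term of $\Phi_m$ is Lipschitz in $z$, and the integrand is Lipschitz in $u(e)$, uniformly in $(g,p,e)$. Hence
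\[
|f_m(z,u)-f_m(z',u')|\le L_m\Big(|z-z'|+\int_{|e|>1/m}|u-u'|\,d\nu\Big).
\]
As $\nu(|e|>1/m)<\infty$, Theorem \ref{thm:TL} applies.

Dropping the nonnegative terms of $\Phi_m$ on one side, and taking $p=0$ on the other, we get
\[
-\theta z-c_0\;\le\; f_m(z,u)\;\le\;\psi_m(z)+\int_{|e|>1/m}h(\varphi_m(u))\,d\nu ,
\]
where $\psi_m(z)=\frac\lambda2(z+\frac\theta\lambda)^2\rho_m(z)-\theta z-\frac{\theta^2}{2\lambda}$ is Lipschitz and $\psi_m(0)=0$. We use Lemma \ref{lem:lin} twice with $\alpha=0$, so that $\Gamma$ is a positive martingale.

First take $\beta=-\theta$ and $k=0$. Then $\Gamma_t\,(Y^m_t+c_0(T-t))$ is a supermartingale, which gives the lower bound. Next take
\[
\beta=\frac{\psi_m(Z^m)}{Z^m},\qquad k=\frac{h(\varphi_m(U^m))}{U^m}\,\one_{|e|>1/m},\qquad\text{with }\ \frac00=0 .
\]
Both are bounded, so $\|k_t\|$ is bounded too. Also $k>-1$, because $h\geq0$ and $h(x)<|x|$ for $x<0$. Then $\Gamma Y^m$ is a submartingale, which gives the upper bound.
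\end{proof}

Let $(Y,Z,U)$ be the solution from Theorem \ref{thm:exist}, and let $M$ be a common bound for $|Y|$ and all the $|Y^m|$. By \eqref{jumps}, $|U|$ and $|U^m|$ are at most $2M$. From now on, $m\ge2M+\Pi\sup|\eta|$, and $C$ is a constant that may change from line to line but does not depend on $m$. We write $(\hat Y,\hat Z,\hat U)=(Y^m-Y,Z^m-Z,U^m-U)$ and
\[
D=e^{\lambda Y}h(\hat Y),\qquad
B=\frac\lambda2\hat Z^2+\int e^{\lambda U}h(\hat U)\,d\nu,\qquad
\eps^m=(1+Z^2)\one_{|Z^m|>m}+\int_{|e|\le1/m}\big(|\eta|+U^2\big)d\nu .
\]
On bounded sets, $h(x)$ is comparable to $x^2$. Therefore
\begin{equation}\label{coerc}
\hat Y^2\le CD,\qquad\hat Z^2+\|\hat U\|^2\le CB .
\end{equation}

\begin{Proposition}\label{prop:ent}
With $c=e^{-\lambda M}/2$, we have for all $t\in[0,T]$
\begin{equation}\label{entropy}
D_t+c\,\E\Big[\int_t^TB_s\,ds\,\Big|\,\Fc_t\Big]\le C\,\E\Big[\int_t^T(D_s+\eps^m_s)\,ds\,\Big|\,\Fc_t\Big].
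\end{equation}
\end{Proposition}

\begin{proof}
We use twice the elementary identity
\begin{equation}\label{breg}
h(U^m)=h(U)+\big(e^{\lambda U}-1\big)\hat U+e^{\lambda U}h(\hat U).
\end{equation}

\emph{Step 1. The truncation error.} Let $\delta=(f-f_m)(Z^m,U^m)$. By the choice of $m$, we have $\varphi_m(U^m-p\eta)=U^m-p\eta$ and $\rho_m(U^m)=1$. Thus, at $(g,p,Z^m,U^m)$,
\[
\Phi-\Phi_m=\frac\lambda2\Big(\sigma p-Z^m-\frac\theta\lambda\Big)^2\big(1-\rho_m(Z^m)\big)\one_{g=0}
+\int_{|e|\le1/m}h(U^m-p\eta)\,K(g,de)\;\geq\;0.
\]
Since $h$ is Lipschitz on bounded sets, we deduce from \eqref{disint} that
\[
0\le\delta\le\frac\lambda2\big(|\hat Z|+|Z|+C\big)^2\one_{|Z^m|>m}+\int_{|e|\le1/m}\big(h(U^m)+C|\eta|\big)d\nu .
\]
Expand the square and insert \eqref{breg}. The terms $\frac\lambda2\hat Z^2$ and $e^{\lambda U}h(\hat U)$ contribute at most $B$. The terms linear in $\hat Z$ or $\hat U$ contribute at most $C\sqrt{\eps^mB}$, by \eqref{coerc} and the Cauchy--Schwarz inequality. The other terms contribute at most $C\eps^m$. Hence
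\begin{equation}\label{delta}
0\le\delta\le B+C\big(\sqrt{\eps^mB}+\eps^m\big).
\end{equation}
It is essential below that the coefficient of $B$ is one.

\smallskip
\emph{Step 2. The drift of $D$.} Write $P=e^{\lambda Y}$ and $P^m=e^{\lambda Y^m}$. Write $J,A$ for the values of these functions at $(Z,U)$, and $J^m,A^m$ for their values at $(Z^m,U^m)$. Let $\hat A=A^m-A$. The exact solution is driven by $J+A$, and the truncated one by $J^m+A^m-\delta$. By \eqref{breg},
\[
B=J^m-J-\lambda Z\hat Z-\int\big(e^{\lambda U}-1\big)\hat U\,d\nu .
\]
We denote by $\simeq$ equality up to the differential of a martingale. Lemma \ref{lem:change} (i) and the product rule give
\begin{align*}
dP&\simeq-\lambda PA\,dt,\qquad\qquad dP^m\simeq-\lambda P^m(A^m-\delta)\,dt,\\
d(P\hat Y)&\simeq P\Big[-\lambda A\hat Y-\big(J^m-J+\hat A-\delta\big)+\lambda Z\hat Z+\int\big(e^{\lambda U}-1\big)\hat U\,d\nu\Big]dt\\
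&=-P\big[\lambda A\hat Y+\hat A-\delta+B\big]dt .
\end{align*}
The omitted stochastic integrals are true martingales, as their integrands are bounded by $C(|Z|+|Z^m|)$ and $C(|U|+|U^m|)$. Since $D=(P^m-P)/\lambda-P\hat Y$, we obtain
\begin{equation}\label{drift}
dD\simeq\Big[PB+(P^m-P)\,\delta-(P^m-P)\hat A-\lambda AD\Big]dt .
\end{equation}

\emph{Step 3. A lower bound for the drift.} By \eqref{delta},
\[
PB+(P^m-P)\delta\;\ge\; PB-(P-P^m)^+\delta\;\ge\;(P\wedge P^m)B-C\big(\sqrt{\eps^mB}+\eps^m\big),
\]
and $P\wedge P^m\ge2c$. Since $H$ is Lipschitz and $U,U^m$ are bounded, \eqref{coerc} gives $|(P^m-P)\hat A|\le C\sqrt{DB}$. Finally, $-\lambda AD\ge0$ because $H\le0$. By Young's inequality, the bracket in \eqref{drift} is therefore at least $cB-C(D+\eps^m)$. We integrate from $t$ to $T$, use $D_T=0$ and condition on $\Fc_t$ to get \eqref{entropy}.
\end{proof}

We can now complete the proof of the main theorem of \cite{ADK}.

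\begin{Theorem}\label{thm:conv}
Under the assumptions of Section \ref{sec2} and for bounded $F$, the sequence $(Y^m,Z^m,U^m)_{m\ge1}$ converges in $S^2\times L^2(W)\times L^2(\tilde N)$ to the unique solution $(Y,Z,U)\in S^\infty\times L^2(W)\times L^2(\tilde N)$ of
\[
Y_t=F+\int_t^Tf(Z_s,U_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int U_s(e)\,\tilde N(ds,de),\qquad t\in[0,T].
\]
\end{Theorem}

\begin{proof}
Taking expectations in \eqref{entropy} and applying Gronwall's lemma, we get
\begin{equation}\label{gron}
\sup_{t\le T}\E[D_t]+\E\int_0^TB_s\,ds\le C\,\E\int_0^T\eps^m_s\,ds .
\end{equation}
Now $\eps^m\le1+Z^2+\int(|\eta|+U^2)\,d\nu$. This bound is $dt\otimes\P$-integrable and does not depend on $m$. By \eqref{gron} and \eqref{coerc}, the sequence $(Z^m)$ is thus bounded in $L^2(W)$, and so
\[
(dt\otimes\P)\big(|Z^m|>m\big)\le C/m^2 .
\]
The second term of $\eps^m$ tends to $0$ a.e., because $\nu(\{0\})=0$. Hence $\eps^m\to0$ in measure, and the right-hand side of \eqref{gron} tends to $0$ by dominated convergence. By \eqref{coerc}, we get $Z^m\to Z$ in $L^2(W)$ and $U^m\to U$ in $L^2(\tilde N)$.

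We also get that $\xi_m=\int_0^T(D_s+\eps^m_s)\,ds$ tends to $0$ in $L^1(\P)$. By \eqref{coerc} and \eqref{entropy}, we have $|Y^m_t-Y_t|^2\le C\,\E[\xi_m|\Fc_t]$. Doob's maximal inequality then shows that $\sup_t|Y^m_t-Y_t|\to0$ in probability. As this supremum is at most $2M$, the convergence holds in $L^2(\P)$.
\end{proof}

\end{document}
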